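\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{claim}{\bf Claim}
\newtheorem{example}{\bf Example}

\title{\LARGE \bf Congestion Games with Resource Reuse: Exact Graph Conditions for Equilibria with Matroid Users and on 3-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a congestion game with resource reuse (CG-RR), users are the nodes of an undirected interference graph, and a user's payoff from a channel depends on how many of its neighbors choose that channel. We ask which graphs guarantee a pure Nash equilibrium (NE) for all user-specific non-increasing payoffs and any number of channels. When each user's strategies are the bases of a matroid, as with multi-radio devices, we answer this question for all graphs: an NE is guaranteed if and only if every component is a clique with at most one edge removed. On these graphs an NE can be found in polynomial time. On every other fixed graph, three radios per user suffice for a counter-example, and with arbitrarily many radios it is NP-complete to decide whether an NE exists. When each user takes a single channel, we answer the question for all 3-connected graphs: an NE is guaranteed if and only if the missing edges all share a node or number at most two.
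\end{abstract}

\section{Introduction}

This paper concerns the {\em congestion games with resource reuse} of Liu, Ahmad and Wu \cite{LAW}, and the networks on which they are certain to have a pure Nash equilibrium.

In a classical congestion game \cite{Ros}, everyone who uses a resource congests everyone else who uses it. Radio channels behave differently, since distant transmitters can share a channel without harm. The CG-RR therefore places the users on a graph and lets each of them count only its neighbors. The question posed in \cite{LAW} is which networks preserve the good properties of the classical game. It matters to a designer, who may know where the devices are without knowing how each of them values the channels.

For the existence of an NE with user-specific payoffs, the published answers we know of consist of a few sufficient conditions and isolated counter-examples (Section \ref{sec-review}). Here we give conditions that are both necessary and sufficient. Throughout, payoffs are user-specific and non-increasing, interference is symmetric, and the number of channels is not bounded in advance.

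Our first result concerns users whose strategies are the bases of a matroid. This includes devices that pick one channel in each of several bands. On a complete graph such users always have an NE \cite{ARV}. We show that exactly one edge can be spared: a connected graph guarantees an NE if and only if it misses at most one edge. The same line separates polynomial-time computation of an NE from NP-completeness of its existence, and hardness already appears with four users.

Our second result concerns users who take one channel at a time, the case emphasized in \cite{LAW}. Trees and loops then guarantee an NE \cite{ATLSH,Tek}, but these networks fall apart when one or two nodes are removed. We classify all 3-connected networks. Such a network guarantees an NE if and only if its non-interfering pairs all involve the same user, or there are at most two such pairs. We do not classify single-channel games on graphs of lower connectivity.

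Section \ref{sec-review} reviews earlier work and Section \ref{sec-problem} fixes the model. Section \ref{sec-matroid} treats matroid users. Sections \ref{sec-suff} and \ref{sec-nec} prove the two directions of the single-channel result, and Section \ref{sec-conclusion} concludes.

\section{A Review of Existence Results}
\label{sec-review}

\subsection{Complete Graphs}

With common payoff functions, an NE exists for arbitrary strategy spaces by Rosenthal's potential argument \cite{Ros}. User-specific payoffs destroy the potential. Milchtaich \cite{Mil96} showed that an NE still exists when each user takes one resource, by inserting users one at a time and following the chain of displacements. Ackermann, R\"oglin and V\"ocking \cite{ARV} extended this to matroids, and showed that the matroid property is maximal among conditions on the individual strategy spaces. Matroids are thus the natural setting in which to isolate the effect of the graph.

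\subsection{Graphs with Resource Reuse}

Congestion games on graphs with linear costs were studied in \cite{Bil}. For general non-increasing payoffs, \cite{LAW} proves that improvement paths are finite when there are two channels or the channels are identical. For single-channel users with user-specific payoffs, an NE exists on trees and loops \cite{ATLSH,Tek}, and on weighted directed trees and acyclic digraphs \cite{SHS}. An example with five users and three channels has none \cite{Tek}.

The closest work to our first result is that of Southwell, Chen, Huang and Zhang \cite{SCHZ}. They consider matroid users on graphs, and show that an NE need not exist in general but does when the resources are homogeneous. Related classification problems, in which the graph describes the resources instead of the users, appear in \cite{Mil06,HKM}.

\subsection{Tools}

Our existence proofs borrow ideas from stable matching: deferred acceptance \cite{GS}, its matroid version \cite{Fle}, rotations \cite{GI}, and vacancy chains \cite{BRR}. A connection between user-specific congestion games and two-sided markets was developed in \cite{AGMRV}. We prove everything we need from this area directly.

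From graph theory we use Menger's theorem and a theorem of Olariu \cite{Ola}: {\em a connected graph with no induced paw is triangle-free or complete multipartite.} A {\em paw} is a triangle with one pendant edge, and a {\em claw} is a star with three leaves.

\section{Problem Formulation}
\label{sec-problem}

There are $n$ users, who are the nodes of a simple undirected graph $G$, and a finite set $\mathcal R$ of channels. The interference set $N_i$ consists of $i$ and its neighbors. A {\em non-edge} is a pair of distinct non-adjacent users. User $i$ chooses a strategy $\sigma_i\in\Sigma_i\subseteq 2^{\mathcal R}$, and is {\em on} channel $r$ if $r\in\sigma_i$. Let $m^i_r(\sigma)$ be the number of neighbors of $i$ on $r$, not counting $i$. The payoff of $i$ is
\[
\sum_{r\in\sigma_i} g^i_r\big(1+m^i_r(\sigma)\big),
\]
where each $g^i_r$ is non-increasing. NE always means pure NE.

In a {\em matroid game}, each $\Sigma_i$ is the set of bases of a matroid on $\mathcal R$. A special case is a user with $t$ {\em radios}, who has $t$ disjoint sets of channels and picks one channel from each. In a {\em single-channel game}, every strategy is one channel. For the existence of an NE it is then immaterial whether all channels are available to all users, since an unavailable channel can be given a very low payoff.

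Different components of $G$ do not interact. A game without an NE on an induced subgraph extends to $G$ by confining the other users to private channels. We use both facts without further comment.

\section{Existence of an NE for Matroid Users}
\label{sec-matroid}

In this section we prove the following.

\begin{theorem}\label{thm-matroid}
For user-specific non-increasing payoffs, the following properties of a graph $G$ are equivalent.
\begin{enumerate}
\item[(a)] Every matroid game on $G$ has an NE.
\item[(b)] Every game on $G$ with at most three radios per user and two channels per radio has an NE.
\item[(c)] Every component of $G$ has at most one non-edge.
\end{enumerate}
If they hold, an NE can be found in polynomial time, given independence oracles for the matroids. If they fail, then for this fixed $G$ it is NP-complete to decide whether a game with arbitrarily many two-channel radios has an NE.
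\end{theorem}

\subsection{Bidding for Channels}
\label{sec-offers}

In this subsection the non-edges of the graph are assumed to be pairwise disjoint. The two users of a non-edge are {\em paired}, and each is the other's {\em partner}. All other users are {\em ordinary}. Give every paired user the bonus $\varepsilon_i=1/2$, and give the ordinary users distinct bonuses in $(0,1/2)$.

\begin{definition}[Offers and states]
An {\em offer} is a triple $(i,r,k)$ of a user, a channel and a positive integer {\em level}. Its {\em score} is $k+\varepsilon_i$. It is {\em blocked} in a profile $\sigma$ if $m^i_r(\sigma)\ge k$.

A {\em state} is a profile together with a finite set of offers that have been {\em made}. Whenever $r\in\sigma_i$, user $i$ must have made an offer for $r$, and its highest such offer is {\em current}. All other offers made are {\em withdrawn}.

An offer $(i,r,k)$, made or not, is {\em outbid} if at least $k$ members of $N_i$, possibly including $i$, have made offers for $r$ of strictly higher score. A state is {\em justified} if every withdrawn offer is outbid.
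\end{definition}

An offer of level $k$ expresses willingness to share the channel with $k-1$ neighbors. An outbid offer stays outbid when further offers are made. We repeatedly use the following observation.

\smallskip
\noindent$(*)$ {\em If $(i,r,k)$ scores less than an offer of level $l$, then any set of $l$ users contains at least $k$ members of $N_i$.}
\smallskip

Indeed, either $l>k$ and $N_i$ misses at most one user, or $l=k$ and $i$ is ordinary.

\begin{lemma}\label{lem-outbid}
Suppose every withdrawn offer for $r$ is outbid.
\begin{enumerate}
\item[(i)] If $(i,r,k)$ is outbid, then at least $k$ members of $N_i$ have {\em current} offers for $r$ of higher score. In particular, the offer is blocked if $i$ is off $r$.
\item[(ii)] An offer for $r$ that is not outbid scores at least as high as every withdrawn offer for $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
If no withdrawn offer for $r$ scores above $(i,r,k)$, both statements are immediate. Otherwise take a withdrawn offer for $r$ of highest score, and let $l$ be its level. It is outbid by offers of $l$ users, and these offers must be current. By $(*)$, at least $k$ of these users lie in $N_i$. This gives both (i) and (ii).
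\end{proof}

\begin{lemma}\label{lem-tie}
Suppose some current offer for $r$ is blocked, but none is outbid. Then two adjacent paired users $a,b$ have current offers for $r$ of the same level $h$, the offer of $b$ is blocked, and every current offer for $r$ scores at least $h+1/2$.
\end{lemma}
\begin{proof}
Let $(b,r,h)$ be a blocked current offer of least score. At least $h+1$ users are on $r$. Each has at least $h-1$ neighbors there, and each ordinary one has at least $h$. A current offer of lower score would therefore be blocked, so there is none. Since $b$ has at least $h$ neighbors on $r$ and is not outbid, one of them, $a$, has the same score as $b$. Distinct users have equal scores only if both are paired and their levels agree.
\end{proof}

\subsection{Cliques with at Most One Missing Edge}

\begin{lemma}\label{lem-one}
If $G$ has at most one non-edge, every matroid game on $G$ has an NE, and one can be found in polynomial time.
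\end{lemma}
\begin{proof}
We maintain integers $k_{ir}$, initially $1$. User $i$ ranks the channels by decreasing weight $g^i_r(k_{ir})$, with ties broken by channel index. Its strategy $\sigma_i$ is the greedy base, consisting of the channels not spanned by those ranked above them. The offers made are $(i,r,k)$ for all $k<k_{ir}$, together with $(i,r,k_{ir})$ for $r\in\sigma_i$.

While some current offer $(i,r,k_{ir})$ is outbid, increase $k_{ir}$ by one and update $\sigma_i$. This can only move $r$ down the ranking, so no other channel leaves $\sigma_i$. Hence the set of offers made never shrinks, and the state stays justified. An outbid current offer has level at most $n-1$, so there are at most $n^2|\mathcal R|$ steps.

No two paired users are adjacent, so by Lemma \ref{lem-tie} no current offer is blocked at the end. Thus $1+m^i_r\le k_{ir}$ for $r\in\sigma_i$. For $r\notin\sigma_i$ we have $1+m^i_r\ge k_{ir}$: this is trivial if $k_{ir}=1$, and otherwise follows from Lemma \ref{lem-outbid}(i) applied to $(i,r,k_{ir}-1)$. The true payoffs $g^i_r(1+m^i_r)$ are therefore at least the weights on $\sigma_i$ and at most the weights elsewhere. Since $\sigma_i$ is a base of maximum weight, it is a best response.
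\end{proof}

\subsection{Counter-Examples with Four Users}
\label{sec-examples}

A {\em switch} $[\alpha,\theta;\beta]$ is a radio with a {\em favorite} channel $\alpha$, a threshold $\theta$, and a {\em reserve} channel $\beta$. The favorite pays $2$ if fewer than $\theta$ neighbors are on it, and $0$ otherwise. The reserve always pays $1$. We write $*$ for a private channel.

The {\em value} of a switch is $1$ if it uses its reserve, and $0$ otherwise. In a game built from switches, a profile is an NE exactly when the switches of value $1$ are those with at least $\theta$ neighbors on their favorite.

\begin{example}[Claw and paw]\label{ex-claw}
Let $u$ be adjacent to $v,w,w'$, and let $v$ be adjacent to neither $w$ nor $w'$. If $w$ and $w'$ are non-adjacent, use the switches
\[
\begin{array}{ll}
u: & [\alpha,2;*],\ [\gamma,1;\beta]\\
v: & [\alpha,1;\gamma]\\
w,\ w': & [\beta,1;\alpha].
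\end{array}
\]
If they are adjacent, use
\[
\begin{array}{ll}
u: & [\alpha,2;*],\ [\gamma,1;\beta],\ [\delta,1;\eta]\\
v: & [\alpha,1;\gamma],\ [\beta,1;\delta]\\
w: & [\beta,1;\alpha]\\
w': & [\eta,1;\alpha].
\end{array}
\]
Consider an NE of either game, and let $x$ be the value of the first switch of $v$. Every switch whose favorite is not $\alpha$ has value $x$. If $x=1$, then $w$ and $w'$ are on $\alpha$, so $u$ is off $\alpha$, which forces $x=0$. If $x=0$, then $v$ is the only neighbor of $u$ on $\alpha$, so $u$ is on $\alpha$, which forces $x=1$. Hence there is no NE.
\end{example}

\begin{example}[Path and loop]\label{ex-path}
Let $w,u,v,w'$ be a path in which $wv$ and $uw'$ are non-edges. The edge $ww'$ may or may not be present. Use the switches
\[
\begin{array}{ll}
u: & [\alpha,1;\gamma_1],\ [\beta,2;\gamma_3],\ [\gamma_4,1;\gamma_6]\\
v: & [\alpha,1;\gamma_2],\ [\beta,2;\gamma_4],\ [\gamma_3,1;\gamma_5]\\
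w: & [\gamma_1,1;\beta],\ [\gamma_6,1;\alpha]\\
w': & [\gamma_2,1;\beta],\ [\gamma_5,1;\alpha].
\end{array}
\]
Let $x,x'$ be the values of the first two switches of $u$, and $y,y'$ those of $v$. In an NE, $w$ is on $\beta$ iff $x=1$ and on $\alpha$ iff $y'=1$. Likewise $w'$ is on $\beta$ iff $y=1$ and on $\alpha$ iff $x'=1$. Therefore
\begin{equation}\label{eqn-loop}
\begin{aligned}
x&=y'\vee\neg y, &\qquad x'&=x\wedge\neg y',\\
y&=x'\vee\neg x, & y'&=y\wedge\neg x'.
\end{aligned}
\end{equation}
If $x'=1$, then $x=1$, $y'=0$ and $y=1$, which violates the equation for $x$. The case $y'=1$ is symmetric. If $x'=y'=0$, then $x=y=0$, which again violates the equation for $x$. Hence there is no NE.
\end{example}

\subsection{Proof of Theorem \ref{thm-matroid}}

Lemma \ref{lem-one} shows that (c) implies (a) and gives the algorithm. Clearly (a) implies (b).

Suppose (c) fails, and take a component with at least two non-edges. It has at least four nodes. We claim that it contains an induced paw, claw, four-node path or four-node loop. If it has no paw, Olariu's theorem applies. If it is triangle-free, any connected induced subgraph on four nodes will do. If it is complete multipartite, it has a part of size at least three, giving a claw, or two parts of size two, giving a loop. So (b) fails by Examples \ref{ex-claw} and \ref{ex-path}.

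It remains to prove NP-completeness. Membership in NP is clear. For hardness we work on the four-node subgraph just found. It is connected and contains an induced path $d,c,d'$.

Suppose the reserve of a switch $x$ is the favorite of a threshold-$1$ switch at an adjacent node, and belongs to no other switch. Then the two switches have equal values in any NE. Repeating this along a walk, with fresh channels, gives a {\em wire}. It copies $x$ to a new switch at any chosen node, whose reserve $\alpha$ we may prescribe. We then say that $x$ is {\em fed} into $\alpha$ at that node. Each of the following gates uses a fresh channel $\alpha$.
\begin{itemize}
\item {\em Free bit.} Threshold-$1$ switches at $c$ and $d$ with favorite $\alpha$ take opposite values, in either order.
\item {\em Duplication.} Feed $x$ into $\alpha$ at $c$. Threshold-$1$ switches at $d$ and $d'$ with favorite $\alpha$ both take the value $x$.
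\item {\em OR and AND.} Feed $x$ and $y$ into $\alpha$ at $d$ and $d'$. A switch at $c$ with favorite $\alpha$ takes the value $x\vee y$ if its threshold is $1$, and $x\wedge y$ if it is $2$.
\end{itemize}
Given a CNF formula, these gates yield a game of polynomial size whose equilibria correspond to the truth assignments, and in which one switch $f$ carries the value of the formula.

On a claw or paw, add the two switches of Example \ref{ex-claw} with favorite $\alpha$, and feed copies of $x\vee f$ into $\alpha$ at $w$ and $w'$. This imposes $x=\neg(x\vee f)$, which is solvable iff $f=1$. On a path or loop, add Example \ref{ex-path}, but feed $y'\vee f$ instead of $y'$ into $\alpha$ at $w$. For $f=0$ we obtain the unsolvable system (\ref{eqn-loop}). For $f=1$ there is the solution $x=y=x'=1$, $y'=0$. In all cases the game has an NE iff the formula is satisfiable. \hfill$\blacksquare$

\section{Sufficient Conditions for Single-Channel Users}
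\label{sec-suff}

We now turn to the second main result.

\begin{theorem}\label{thm-single}
Let $G$ be 3-connected. Every single-channel game on $G$, with user-specific non-increasing payoffs and any number of channels, has an NE if and only if
\begin{enumerate}
\item[(a)] $G-v$ is complete for some node $v$, or
\item[(b)] $G$ has exactly two non-edges, and they are disjoint.
\end{enumerate}
Each condition is sufficient without any connectivity assumption.
\end{theorem}

This section proves sufficiency. We work with preference lists in place of payoffs. A {\em list} for user $i$ is a sequence of offers of $i$ in which the levels on each channel increase, the last entry has level $n$, and all other entries have smaller levels. The last entry is never blocked or outbid.

Choosing a {\em position} in each list defines a state. The chosen entry is current and determines the user's channel, and the earlier entries are withdrawn. Call the state {\em settled} if no current offer is blocked, and every withdrawn offer $(i,r,k)$ with $i$ off $r$ is blocked.

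Given a game, sort the offers $(i,r,k)$ with $k\le n$ by decreasing $g^i_r(k)$, breaking ties by increasing $k$, and stop after the first offer of level $n$. A settled state of these lists is an NE. Indeed, user $i$ earns at least the payoff of its current offer. For any other channel $r$, the offer $(i,r,1+m^i_r)$ is not blocked, so it does not precede the current one. It therefore suffices to find settled states for arbitrary lists.

\subsection{Missing Edges with a Common Node}

\begin{lemma}\label{lem-star}
If $G-v$ is complete, a settled state exists.
\end{lemma}
\begin{proof}
Let $S$ be the set of neighbors of $v$, and $T$ the set of remaining users of $G-v$. Apply Section \ref{sec-offers} to the clique $G-v$, giving every member of $T$ a larger bonus than every member of $S$. Let $X$ be a justified state of $G-v$ with the largest sum of positions. One exists, since the state of first entries is justified.

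No current offer is outbid in $X$, since its owner could otherwise advance. By Lemma \ref{lem-tie} none is blocked. So if $L_q$ users are on channel $q$, all their levels are at least $L_q$. Call $q$ {\em full} if its lowest-scoring current offer exists and has level $L_q$, and let $\ell(q)$ be the owner of that offer. Let $e(q)$ be the first later entry in the list of $\ell(q)$ that is not outbid in $X$, and let $f(q)$ be its channel.

Put $s=f(q)$. An offer for $s$ of level at most $L_s$ that scores below all current offers for $s$ is outbid. Hence $e(q)$ scores above the current offer of $\ell(s)$ if $s$ is full, and has level at least $L_s+1$ if $s$ is not full.

The map $f$ has no cycle, not even of length one. Otherwise, move $\ell(q)$ to $e(q)$ for every $q$ on the cycle. The skipped entries are already outbid. For $s$ on the cycle, the old offer of $\ell(s)$ is outbid by the other $L_s-1$ users on $s$ and the arriving user. The new state is justified, contrary to the choice of $X$.

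Call $q$ {\em yielding} if it is full and $\ell(q)\in S$. Let $d_q$ be the number of members of $S$ on $q$, reduced by one if $q$ is yielding. Place $v$ at the first entry $(v,r,h)$ of its list with $h>d_r$.

If $r$ is not yielding, the choice of bonuses shows that every member of $S$ on $r$ has level at least $L_r+1$. So no current offer is blocked. The withdrawn offers of $v$ are blocked by the choice of its position, and Lemma \ref{lem-outbid}(i) covers the other users. The state is settled.

If $r$ is yielding, follow the distinct channels $q_0=r$, $q_{j+1}=f(q_j)$ until a channel $q_t$ is not full. Move $\ell(q_j)$ to $e(q_j)$ for each $j<t$. Counting $v$, every channel $q$ now has $L_q$ users, except that $q_t$ has one more. All current levels of users other than $v$ are at least these numbers, and $v$ has $d_r<h$ neighbors on $r$. So no current offer is blocked.

Every channel $q$ retains at least $d_q$ members of $S$, so the withdrawn offers of $v$ are blocked. Any other withdrawn offer $(i,q,k)$ was outbid in $X$. By Lemma \ref{lem-outbid}(i), it scores below at least $k$ of the current offers for $q$ in $X$, so $k\le L_q$. If $i$ is off $q$, this shows that the offer is blocked, except when $q=r$ and $i\in T$. In that case $k=L_r$ is impossible, since the offer would then score above that of $\ell(r)\in S$. So $k\le L_r-1$, and the offer is again blocked.
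\end{proof}

\subsection{Two Disjoint Missing Edges}

Now let $G$ have exactly two non-edges $A$ and $B$, which are disjoint. The tie described in Lemma \ref{lem-tie} can occur here, and Example \ref{ex-path} shows that an NE need not exist if users have several radios. For single-channel users we resolve the tie by an induction with a stronger hypothesis.

\begin{definition}[Rivals and solutions]
Let $(i,q,k)$ be the current offer of $i$. A {\em rival} of $i$ is a neighbor who is on $q$ or has made an offer for $q$ of higher score. User $i$ is {\em safe} if it has fewer than $k$ rivals. A {\em solution} is a settled state in which all users are safe.
\end{definition}

The current offer of a safe user is not blocked. Moving a user back to an earlier entry creates no new offers, so it can create rivals only on the channel that the user enters.

\begin{lemma}\label{lem-two}
If $G$ has exactly two non-edges and they are disjoint, a solution exists.
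\end{lemma}
\begin{proof}
We use induction on the total length of the lists. Let $X_0$ be the state of first entries.

{\em Reduction.} Suppose there is a justified state $X\ne X_0$. Delete its withdrawn offers from the lists, and take a solution $Y$ of the shorter lists. We show that $Y$ remains a solution when the deleted offers are restored as withdrawn offers.

Let $(i,q,k)$ be a deleted offer. By Lemma \ref{lem-outbid}(i), there is a set $Z\subseteq N_i$ of $k$ users whose shortened lists begin with offers for $q$ of higher score. Suppose a current offer $(j,q,l)$ of $Y$ scored below $(i,q,k)$. Then $j\notin Z$, and by $(*)$ the set $Z$ would contain $l$ rivals of $j$, which is impossible. So restoring the offer creates no rival.

Now let $i$ be off $q$ in $Y$. If all of $Z$ is on $q$, then $(i,q,k)$ is blocked. Otherwise a member of $Z$ is off $q$, and its first offer, of some level $l$, is blocked. Then at least $l$ users are on $q$, and $(i,q,k)$ is blocked by $(*)$.

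We may thus assume that $X_0$ is the only justified state. In particular, no current offer of $X_0$ is outbid. If none is blocked, $X_0$ is a solution; this covers the base of the induction. Otherwise take $r,h,a,b$ from Lemma \ref{lem-tie}, and write $A=\{a,a'\}$ and $B=\{b,b'\}$. Let $O$ be the set of ordinary users on $r$ in $X_0$. Their levels exceed $h$. Since the offer of $b$ is blocked but not outbid, $|O|$ is $h-2$ or $h-1$.

\smallskip
{\em Case 1: $|O|=h-2$.} Then $a'$ is on $r$ in $X_0$. Start from $X_0$ and keep $a,a'$ fixed. Advance any other user by one entry whenever its current offer is outbid or is one of $(b,r,h)$, $(b',r,h)$. Let $W$ be the state in which this process stops.

On a channel $q\ne r$, all withdrawn offers are outbid, no current offer is outbid, and no member of $A$ is present. By Lemma \ref{lem-tie} no current offer for $q$ is blocked. By Lemma \ref{lem-outbid}(ii), all rivals of a user on $q$ are themselves on $q$, so the user is safe. By Lemma \ref{lem-outbid}(i), the withdrawn offers for $q$ of users off $q$ are blocked. Only $r$ remains to be checked.

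Let $F$ be the set of users outside $A$ who are on $r$ in $W$. Their levels exceed $h$, because any offer of theirs for $r$ scoring below $h+1/2$ is outbid by $O\cup A$.

Suppose $|F|\le h-1$. Then no offer for $r$ of level above $h$ is withdrawn, since the highest-scoring one would be outbid by $h+1$ current offers from $F\cup\{a'\}$. Hence $O\subseteq F$. The $h$ users in $O\cup A$ block every withdrawn offer for $r$ of a user off $r$, and no withdrawn offer for $r$ scores above a current one. Members of $A$ have at most $h-1$ rivals, and members of $F$ have at most $h$. So $W$ is a solution.

If $b'$ is off $r$ in $X_0$, we do have $|F|\le h-1$. To see this, let $L_q$ users be on a channel $q\ne r$ in $X_0$. They are pairwise adjacent, and by Lemma \ref{lem-tie} their offers are not blocked, so their levels are at least $L_q$. Either all these offers are current in $W$, or one is withdrawn and Lemma \ref{lem-outbid}(i) applies. In both cases at least $L_q$ users are on $q$ in $W$. Each user occupies one channel, so $r$ has at most its original $h+1$ users, and $|F|\le h-1$.

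If $b'$ is on $r$ in $X_0$, we may also run the process with $A$ and $B$ exchanged, obtaining a state $W'$. Suppose neither $W$ nor $W'$ is a solution. Then at least $h$ users outside $A$ have offers for $r$ of level above $h$ in $W$, and at least $h$ users outside $B$ have such offers in $W'$. Put each user at the later of its two positions. All offers made in $W$ or $W'$ are then made, so every level-$h$ offer for $r$ by a paired user is outbid. Every other withdrawn offer was already outbid in $W$ or $W'$. We have found a justified state other than $X_0$, a contradiction.

\smallskip
{\em Case 2: $|O|=h-1$.} This case is symmetric in $(a,a')$ and $(b,b')$. Say that $b'$, with current offer $(b',q,k)$, is {\em exposed} if $q\ne r$, both members of $A$ have made offers for $q$ of level at least $k$, and $b'$ has at least $k-2$ ordinary rivals. Call a state {\em ready} if
\begin{itemize}
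\item the members of $O\cup\{b\}$ are at their first entries;
\item nobody outside $O\cup B$ is on $r$ or has made an offer for $r$ of level above $h$;
\item all users are safe, and $b'$ is not exposed.
\end{itemize}
Given the first two conditions, the users on $r$ are automatically safe, provided that $b'$ has level at least $h$ if it is there. By Claim \ref{claim} below, it suffices to find a ready state, or its mirror image with $A$ and $B$ exchanged.

Delete from all lists the offers for $r$ of level at most $h$. Among the solutions of the shorter lists, let $Y$ have the smallest sum of positions. Regard $Y$ as a state of the original lists. All users remain safe, since the current levels on $r$ exceed $h$. If $Y$ is settled we are done. Otherwise some user $j$ off $r$ has a withdrawn offer for $r$ of level at most $h$ that is not blocked.

Then at most $h$ users are on $r$. So no user off $r$ has made an offer for $r$ of level above $h$, since that offer would have to be blocked. In particular all of $O$ is on $r$. It follows that the offer of $j$ has level exactly $h$, and that the only other user who can be on $r$ is a partner of $j$. Let $Y^b$ be obtained from $Y$ by moving $O\cup\{b\}$ to their first entries.

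Suppose $j$ has a partner on $r$. By symmetry let $j\in B$. Take $Y^b$, and if $j=b'$, also move $b'$ back to $(b',r,h)$. Both members of $B$ are now on $r$, and the state is ready.

So assume that exactly $O$ is on $r$ in $Y$. If $b'$ is not exposed in $Y$, then $Y^b$ is ready. The mirror statement holds for $a'$. We may therefore assume that both are exposed in $Y$, with current offers $(b',q,k)$ and $(a',p,l)$. We record two facts.

First, $p\ne q$. Since $b'$ is safe and exposed, some member of $A$ is off $q$. Its offer for $q$ of level at least $k$ is blocked, so at least $k$ users outside $A$ are on $q$. If $p=q$, the two exposures give $k=l$, and the current offer of $a'$ would be blocked.

Second, no member of $A$ has a withdrawn offer for $p$ of level at least $l$. This is clear for $a'$. Since $a$ and $a'$ have the same neighbors, such an offer of $a$ would not be blocked, so $a$ would be on $p$. After moving $a$ back to that offer, the profile would be unchanged and every rival of $a$ would be a rival of $a'$. This would be an earlier solution of the shorter lists, contrary to the choice of $Y$.

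Both facts have mirror images. Exchanging $A$ and $B$ if necessary, we may assume that if $a$ is on $p$ then $b$ is on $q$. Starting from $Y^b$, move $b'$ back to its highest offer for $p$, and move every member of $A$ who is on $p$ back to its highest offer for $q$. These offers have levels at least $l$ and at least $k$, respectively. We check that the resulting state is ready.

No member of $A$ is now on $p$ or has an offer for $p$ of level at least $l$. So $b'$ is not exposed, and its rivals are ordinary users who were rivals of $a'$ in $Y$. Thus $b'$ is safe. Likewise, no member of $B$ is now on $q$ or has an offer for $q$ of level at least $k$. The rivals of a user who moved to $q$ were therefore rivals of $b'$ in $Y$, and that user is safe. If $a$ was already on $q$, it has gained no rival.

An ordinary user on $p$ gains $b'$ as a new rival only if its own score exceeds $l+1/2$, and then it loses the rival $a'$. An ordinary user on $q$ gains new rivals only if its score exceeds $k+1/2$. It then loses every member of $B$ who was on $q$ in $Y$, and by our assumption these are at least as many as the arrivals. So everyone is safe, and the state is ready.
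\end{proof}

\begin{claim}\label{claim}
In Case 2, a ready state with the smallest sum of positions is a solution.
\end{claim}
\begin{proof}
Otherwise, for some channel $q$, a user off $q$ has a withdrawn offer for $q$ that is not blocked. Among these offers for $q$ choose one of highest score, $(j,q,c)$, preferring a member of $A$ in case of a tie. Move $j$ back to it. We show that the state stays ready, which is a contradiction. Only channel $q$ needs checking.

If $q=r$, then $j=b'$, because $O\cup\{b\}$ blocks the offers for $r$ of everyone outside $O\cup B$. Moreover $c\ge h$, so the new state is ready.

Let $q\ne r$, and let $L$ users be on $q$ before the move. As $b$ is on $r$, we have $c\ge L+1$, unless $j\in A$ and its partner is on $q$, in which case $c\ge L$. So the chosen offer scores at least $L+1/2$. A blocked offer for $q$ scores at most $L+1/2$. Hence no user off $q$ has made an offer for $q$ scoring above the chosen one, and $j$ is safe after the move.

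Consider a neighbor $i$ of $j$ on $q$. If its score is below that of $j$, then $j$ was already its rival. Otherwise all rivals of $i$ are among the $L$ other users now on $q$, so $i$ is safe if its level exceeds $L$. The remaining possibility is that both scores equal $L+1/2$. Then $j\in A$, its partner is on $q$, and $i=b'$ has level $L$. The partner had $L-1$ neighbors on $q$, so its level is at least $L$, and the other $L-2$ users on $q$ were ordinary. This means that $b'$ was exposed before the move, which is excluded. Thus all users remain safe.

Finally, suppose the move makes $b'$ exposed, with current offer $(b',q,k)$. Then either $j=b'$, or $j$ is an ordinary user who has just become a rival of $b'$. In both cases $L<c\le k$. An offer for $q$ of level at least $k$ by a member of $A$ off $q$ would not have been blocked, and would have been chosen instead. So both members of $A$ are on $q$. But then $b'$ has at least $k$ rivals, contradicting its safety.
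\end{proof}

Lemmas \ref{lem-star} and \ref{lem-two} prove the sufficiency part of Theorem \ref{thm-single}.

\section{Necessary Conditions for Single-Channel Users}
\label{sec-nec}

\subsection{Two Counter-Examples}

A single-channel user can hold only one switch. The construction of Example \ref{ex-claw} must therefore be spread over distinct nodes.

\begin{definition}[Fork]
Let $u$ be adjacent to distinct nodes $v,w,w'$, where $v$ is adjacent to neither $w$ nor $w'$. A {\em fork} with {\em hub} $u$ is a tree in $G-u$, not necessarily induced. It consists of a {\em stem} path from $v$ to a node $z$, possibly $z=v$, and two {\em branch} paths of positive length from $z$ to $w$ and to $w'$. The two nodes following $z$ on the branches must be non-adjacent in $G$.
\end{definition}

We describe a branch by listing its nodes after $z$.

\begin{example}[Fork]\label{ex-fork}
Give $u$ the switch $[\alpha,2;*]$, and give each node of the tree one switch of threshold $1$. The favorite of $v$ is $\alpha$. The stem is a wire from $v$ ending with the reserve $\beta$ at $z$. The two nodes following $z$ have favorite $\beta$, and from them the branches are wires ending with the reserve $\alpha$ at $w$ and $w'$.

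Since the two nodes with favorite $\beta$ are non-adjacent, in an NE all switches of the tree have the value of the switch of $v$. The argument of Example \ref{ex-claw} now shows that there is no NE.
\end{example}

\begin{example}[Octahedron]\label{ex-oct}
Take six users whose only non-edges are $uu'$, $wx$ and $vw'$. Use the switches
\[
\begin{array}{lll}
u,u':\ [\alpha,2;*] & v:\ [\alpha,2;\beta] & w:\ [\beta,1;\alpha]\\
x:\ [\beta,1;\gamma] & w':\ [\gamma,1;\alpha]. &
\end{array}
\]
In an NE, the switches of $v,w,x,w'$ have the same value. If it is $1$, then $w$ and $w'$ drive $u$ and $u'$ off $\alpha$. So $v$ has only one neighbor on $\alpha$, and its value must be $0$. If it is $0$, then $u$ and $u'$ are both on $\alpha$, and the value of $v$ must be $1$. Hence there is no NE.
\end{example}

\subsection{3-Connected Graphs without a Fork}

\begin{lemma}\label{lem-structure}
Let $G$ be 3-connected and have no fork. If $G$ contains an induced claw or paw, then $G-v$ is complete for some node $v$.
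\end{lemma}
\begin{proof}
Let $v$ have degree one in the claw or paw. Call the neighbors of $v$ {\em near}, and the other nodes of $G-v$ {\em far}. Some near node has two far neighbors.

{\em Step 1.} Let $u$ be any near node with two far neighbors $w,w'$. Let $v,p_1,p_2,\dots,w$ and $v,q_1,q_2,\dots,w'$ be paths in $G-u$ that meet only in $v$. Then $\{p_1,p_2,q_1,q_2\}$ is a clique.

Indeed, $p_1q_1$ is an edge, or the paths form a fork with $z=v$. Next $p_2q_1$ is an edge, or there is a fork with $z=p_1$ and branches starting at $p_2$ and $q_1$. Symmetrically $p_1q_2$ is an edge. Finally $p_2q_2$ is an edge, or there is a fork with $z=p_1$ and branches starting at $p_2$ and $q_2$.

{\em Step 2.} There is a clique with three near and two far nodes.

Since $G-u$ is 2-connected, Menger's theorem supplies paths as in Step 1. Shortening them, we may assume that $p_2$ and $q_2$ are far. We obtain a clique of two near and two far nodes, which we rename $u,u'$ and $w,w'$. Take a shortest path from $v$ to $\{w,w'\}$ in the connected graph $G-\{u,u'\}$, say $v,p_1,p_2,\dots,w$. It avoids $w'$, and $p_2$ is far. Apply Step 1 to this path and $v,u',w'$ with hub $u$, and then to this path and $v,u,w'$ with hub $u'$. It follows that $\{u,u',p_1,p_2,w'\}$ is a clique.

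{\em Step 3.} Rename the two far nodes of this clique $w,w'$. Let $U$ be the set of all near nodes adjacent to both, so that $|U|\ge3$. The set $U$ is a clique, since two non-adjacent members would give a fork with $z=v$ and a third member as hub. Let $K$ be a maximal clique containing $U\cup\{w,w'\}$. Then $v\notin K$. We show that $K$ contains every other node.

Suppose not, and let $D$ be a component of $G-K-v$. By 3-connectivity, at least three nodes of $K\cup\{v\}$ have a neighbor in $D$. Call them the {\em attachments}.

If the attachments are exactly $v,w,w'$, take a near node $x\in D$ and distinct $u,u'\in U$. There is a fork with hub $u$ and $z=v$, with one branch running from $x$ through $D$ to $w$, and the other branch $u',w'$. This is a contradiction.

Otherwise some $z\in K\setminus\{w,w'\}$ has a neighbor $x\in D$. We construct two branches from $z$.
\begin{itemize}
\item Suppose $x$ is adjacent to both $w$ and $w'$. By maximality of $K$, it has a non-neighbor $y\in K$. Take the branches $x,w$ and $y,w'$.
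\item Otherwise, say $x$ is not adjacent to $w$. We may assume that there is an attachment $y\in K\setminus\{z,w\}$. For if not, the attachments are $v,z,w$; then $x$ is not adjacent to $w'$ either, and we exchange the names $w,w'$. One branch is the single node $w$. The other runs from $x$ through $D$ to $y$, and then to $w'$ if $y\ne w'$.
\end{itemize}
As the stem take $v,z$ if $z\in U$, and otherwise $v,e,z$ with $e\in U\setminus\{y\}$. The tree uses at most two members of $U$, so a third can serve as hub. We again have a fork, a contradiction.
\end{proof}

\subsection{Proof of Necessity in Theorem \ref{thm-single}}

Let $G$ be 3-connected, and suppose every single-channel game on $G$ has an NE. By Example \ref{ex-fork}, $G$ has no fork. If it has an induced claw or paw, Lemma \ref{lem-structure} gives (a).

Otherwise $G$ contains a triangle, because it has no claw and its degrees are at least three. By Olariu's theorem it is complete multipartite. Its parts have size at most two, since there is no claw. By Example \ref{ex-oct}, at most two parts have size two. So (a) or (b) holds. \hfill$\blacksquare$

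\section{Conclusion}
\label{sec-conclusion}

We have studied which interference graphs guarantee a pure NE when payoffs are user-specific and non-increasing. For matroid users the answer is complete: every component may miss at most one edge, and on any other graph the existence problem is NP-complete for users with arbitrarily many radios. For single-channel users the answer is complete on 3-connected graphs, where the missing edges must share a node or number at most two. Since the guarantee passes to induced subgraphs, this also restricts every 3-connected part of an arbitrary network.

We leave open the classification of single-channel games on graphs that are not 3-connected, and the case of at most two radios per user. Our existence results apply to common payoff functions, but our counter-examples use user-specific ones, so the class of graphs that guarantee an NE for common payoffs may be larger.

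\end{document}
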